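# Audited Crowdclustering: Generalizing Crowd Labeling from Weak Inter-Worker Agreement

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that extend crowd annotations from a few objects to a whole collection assume that the workers are reporting, with noise, one clustering of that collection. Only the agreement among workers can be observed. We determine what weak agreement implies when workers receive $k$ random objects in random order, answer independently, and are otherwise arbitrary.

An audit chains three tasks through two disjoint blocks of $t$ shared objects. It passes if the two answers on each block coincide after at most $u$ objects are removed. Suppose it passes with probability $\zeta>0$, however small, and let $L=u+\ln(2/\zeta)$. Then one global similarity matrix reproduces a $\zeta/2$ fraction of all answers up to $O((k/t)^2L)$ objects. For annotations of $d$-tuples the exponent is $d$. If the answers are partitions into at most $r$ groups and the collection has at least $k^2$ objects, one global clustering reproduces a $\zeta/4$ fraction with $O((k/t)\sqrt{rL})$ further errors. For $\zeta\le1/2$, the first error bound is tight whenever it is below $k$, and the second is tight whenever $r\ge(k/t)^2L$. For audits with two tasks and $t$ dividing $k$, the exact threshold for certification is the Jaccard overlap $t/(2k-t)$.

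## 1 Introduction

Crowdclustering [12] divides a clustering problem into Human Intelligence Tasks (HITs). In each HIT a worker sees a few objects and reports which ones are similar. Semi-crowdsourced clustering, introduced by Yi et al. [17], has only a small subset annotated. It keeps the pairs on which workers agree, completes the similarity matrix, and learns a metric for the remaining objects. Its guarantee starts from an ideal clustering of the entire collection, of which the annotations are noisy copies.

Such a clustering need not exist. Workers use different criteria, many answers are careless, and a worker's judgment of two objects can depend on what else is on the screen. A requester can measure agreement by placing the same objects in several HITs, but the measured agreement is often low. We ask whether low agreement can establish that one clustering, including the objects that were never annotated, accounts for a substantial share of the crowd's answers.

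When workers attach a label to each object, this is the direct product testing problem of complexity theory, where low agreement is well studied [8, 9, 13]. For pairwise annotations, Dinur, Filmus and Harsha [7] proved an agreement theorem for agreement close to one. To our knowledge, no such theorem was known at low agreement, either for similarity matrices or for partitions.

We prove three results, each with a matching lower bound in the range stated in Section 3.

(i) Any positive pass rate of a three-HIT audit yields a global similarity matrix. The number of misreported objects per HIT is linear in the audit's tolerance and logarithmic in the inverse pass rate. This holds for all finite alphabets and for annotations of any fixed arity.

(ii) When workers return partitions and the collection is large, the matrix can be replaced by a clustering, at a square-root cost. With half overlap, zero tolerance and a constant pass rate, a matrix explains a constant fraction of the HITs up to $O(1)$ objects. A clustering needs $\Theta(\sqrt k)$ in the worst case.

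(iii) Two HITs suffice once their agreement exceeds an explicit threshold. When the overlap divides the HIT size, this threshold is exactly the Jaccard index of the two HITs. For half overlap it is $1/3$.

Section 4 discusses related work and limitations. All proofs are in the appendix.

## 2 Certifying a Global Clustering by Inter-Worker Agreement

We first define the crowd and the audits, and then describe how a global structure is extracted.

### 2.1 Problem Definition and Framework

Let $\mathcal D$ be a collection of $N$ objects and $\Sigma$ a finite alphabet. A *$d$-array* on a set of positions assigns a symbol to every ordered $d$-tuple of distinct positions. Labels have $d=1$, similarity matrices have $d=2$, and triplet comparisons have $d=3$. We identify a partition with its binary same-group matrix.

A HIT is a tuple $x$ of $k$ independent uniform objects. It is shown in a fresh random order to a freshly drawn worker, who returns a $d$-array $A$. Formally, a *crowd* is any conditional law of $A$ given $x$ that commutes with permutations of the positions. Different HITs are answered independently given their objects. Nothing else is assumed.

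For two arrays, $\operatorname{dist}(A,A')$ is the least number of positions whose removal makes them equal. It satisfies the triangle inequality and does not increase under restriction. For partitions it is the usual number of misclassified objects.

A *table* is a map $G:\mathcal D^d\to\Sigma$. It induces the array $G[x]$ with entries $G(x_{i_1},\dots,x_{i_d})$. A clustering $\Pi$ of $\mathcal D$ induces $\Pi[x]$ in the same way.

Fix an overlap $1\le t\le k/2$ and an integer tolerance $u\ge0$. Two HITs that share a block of $t$ objects *agree* if their answers, restricted to the block, are within distance $u$.

- The **pair audit** draws two HITs sharing one block, and passes if they agree.
- The **chain audit** draws a HIT $y$ with disjoint blocks $T,T'$, a HIT $x$ containing $y_T$, and a HIT $z$ containing $y_{T'}$. It passes if $y$ agrees with both.

All unshared objects are drawn independently. By Hoeffding's inequality, $O(\gamma^{-2}\ln(2/\delta))$ audits estimate either pass rate within $\gamma$ with probability $1-\delta$, whatever $N$ is. Throughout, implied constants depend only on $d$.

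### 2.2 Recovering a Global Structure from Weak Agreement

The construction has three steps.

**Anchoring step.** Agreement means that the answer on a block can be guessed from the objects of that block. We convert this into a guess made entry by entry, which uses only the objects of the entry and one common set of anchor objects. A direct majority vote is hard to control, since one misreported object corrupts a whole row. We instead apply an induction on $d$ twice. The first application confines all disagreement to a few objects, and the second decodes the row of each remaining object.

**Listing step.** The anchored tables are collected into a list that covers almost all passing audits. The two ends of a chain are independent HITs. A table selected by one end therefore explains the other end without reference to its anchor.

**Rounding step.** A table whose samples are nearly transitive is converted into a clustering by a truncated pivoting procedure.

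The first two steps give our main result.

**Theorem 1.** *Let $d\ge1$. Suppose the chain audit passes with probability at least $\zeta>0$, and let $L=u+\ln(2/\zeta)$. Then there is a table $G$ such that a random HIT $x$ and its answer $A$ satisfy*
$$\Pr\Big[\operatorname{dist}(A,G[x])\le O\big((k/t)^dL\big)\Big]\ge\zeta/2 .$$

The bound depends on neither $N$ nor $\Sigma$. For fixed $k/t$ it remains nontrivial at exponentially small pass rates and at tolerances proportional to $t$. The third step gives the following.

**Theorem 2.** *In the setting of Theorem 1, suppose every answer is a partition into at most $r\le k$ groups, and $N\ge k^2$. Let $m=(k/t)^2L$. Then there is a clustering $\Pi$ of $\mathcal D$ with*
$$\Pr\Big[\operatorname{dist}(A,\Pi[x])\le O\big(m+\sqrt{rm}\big)\Big]\ge\zeta/4 .$$

Finally, enough agreement between two workers forces agreement along chains.

**Theorem 3.** *Let $J=1/(2\lfloor k/t\rfloor-1)$. If the pair audit passes with probability at least $J+\gamma$, where $\gamma>0$, then the chain audit passes with probability at least $\gamma^3/32$. Hence Theorems 1 and 2 apply with this value of $\zeta$.*

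When $t$ divides $k$, we have $J=t/(2k-t)$.

## 3 Lower Bounds

Three explicit crowds show that the threshold and the error bounds cannot be improved.

### 3.1 Crowds and Parameter Settings

Let $0<\zeta\le1/2$ and $L=u+\ln(2/\zeta)$.

**Salient-object crowd.** Take $\mathcal D=\mathbb F_2^{2k}$ with a fixed linear order. The worker finds the least object $o$ in the HIT and splits the HIT by the value of $\langle o,x_i\rangle$.

**Speckle crowd.** Suppose $d\le t$ and $h=(k/t)^dL\le k$. The worker marks each $d$-set of positions independently with probability $p=h/(800\binom kd)$. The answer is 1 on marked sets and 0 elsewhere.

**Intransitive crowd.** Suppose $(k/t)^2L\le r\le k$. Put $h=(k/t)\sqrt{rL}$, $D=\lceil8r/h\rceil$ and $q=\lfloor rD/8\rfloor$. Divide $\mathcal D$ into $kD$ equal cells, and call $q$ of them *live*. Divide each cell into three equal *shades* 1, 2, 3. Thus $N$ can be any multiple of $3kD$.

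The worker puts all non-live positions into one group and forms one group per live cell. There is one exception: if a live cell contains exactly two positions, with shades 1 and 3, they are separated. If the HIT has at least $r$ live positions, it *overflows* and the worker returns a single group. Every answer has at most $r$ groups.

### 3.2 Results

**Theorem 4.** *There are $c,C>0$, depending only on $d$, for which the following hold.*

*(a) The salient-object crowd passes the pair audit with probability at least $t/(2k-t)$, even for $u=0$. Every table $G$ has $\Pr[\operatorname{dist}(A,G[x])\le k/10]\le5k2^{-k/4}$.*

*(b) The speckle crowd passes the chain audit with probability at least $\zeta$. Every table $G$ has $\Pr[\operatorname{dist}(A,G[x])\le ch]\le Ce^{-ch}$, where $h=(k/t)^dL$.*

*(c) The intransitive crowd passes the chain audit with probability at least $\zeta$. Every clustering $\Pi$ has $\Pr[\operatorname{dist}(A,\Pi[x])\le ch]\le Ce^{-ch}$, where $h=(k/t)\sqrt{rL}$.*

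Part (c) separates clusterings from similarity matrices. Take $r=k=2t$, $u=0$ and $\zeta=1/2$. Every worker returns a valid partition, and by Theorem 1 a single matrix explains a quarter of the HITs up to $O(1)$ objects. Yet every clustering misplaces $\Omega(\sqrt k)$ objects in almost every HIT. The crowd's notion of similarity is intransitive, but a HIT rarely contains the three objects that would reveal it.

## 4 Related Work and Discussion

Analyses of crowdclustering [12, 17] and of noisy same-cluster queries [16] posit a latent structure and a noise model. We derive a latent clustering from a measurable statistic, for workers whose answers may depend arbitrarily on context.

For $d=1$, Dinur and Goldenberg [8] analyzed the pair audit at polynomially small agreement and observed that two queries cannot go much lower. Impagliazzo, Kabanets and Wigderson [13] introduced the three-query Z-test, of which our chain audit is a form. Dinur and Steurer [10] and Dinur and Livni Navon [9] reached exponentially small agreement, the latter globally, with a small constant fraction of errors. Bhangale, Khot and Minzer [3] obtained errors independent of $k$ for a related test. Fixing an answer on the overlap, decoding conditionally on it, and using a third query to remove the conditioning are ideas from this line of work.

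For $d\ge2$, the closest result is the theorem of Dinur, Filmus and Harsha [7]. For linear-size overlap, it shows that agreement $1-\eta$ yields a table that matches a $1-O(\eta)$ fraction of the answers exactly. The recent exact agreement theorem of Kaufman and Pham [15] concerns labels at high agreement. Theorem 1 covers every positive pass rate and every fixed arity, and it allows approximate agreement.

Our other proofs also borrow known tools. Theorem 3 uses the argument behind Border's inequality for auctions [5], and the salient-object crowd is Broder's MinHash [6]. The rounding step uses the pivot algorithm [1], truncated as in [4]. Its weighting argument is in the spirit of the hypergraph pruning in [7].

The results have several limits. They certify that a table or clustering exists, but give no efficient algorithm for finding it. They do not say whether features can express it, which is the subject of [17]. The constants are large, and $\Pi$ may have more than $r$ clusters. Noise that corrupts a constant fraction of every row falls outside our notion of agreement. We do not claim that the exponent 3 in Theorem 3 is optimal, or that Theorem 2 is tight for $r<m$. When $t$ does not divide $k$, we only locate the threshold between $t/(2k-t)$ and $J$.

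## References

[1] N. Ailon, M. Charikar, and A. Newman. Aggregating inconsistent information: ranking and clustering. *JACM*, 2008.

[2] N. Alon and J. Spencer. *The Probabilistic Method*. Wiley, 4th ed., 2016.

[3] A. Bhangale, S. Khot, and D. Minzer. On approximability of satisfiable $k$-CSPs: III. In *STOC*, 2023.

[4] F. Bonchi, D. García-Soriano, and K. Kutzkov. Local correlation clustering. arXiv:1312.5105, 2013.

[5] K. Border. Implementation of reduced form auctions: a geometric approach. *Econometrica*, 1991.

[6] A. Broder. On the resemblance and containment of documents. In *Compression and Complexity of Sequences*, 1997.

[7] I. Dinur, Y. Filmus, and P. Harsha. Agreement tests on graphs and hypergraphs. arXiv:1711.09426, 2017.

[8] I. Dinur and E. Goldenberg. Locally testing direct product in the low error range. In *FOCS*, 2008.

[9] I. Dinur and I. Livni Navon. Exponentially small soundness for the direct product Z-test. In *CCC*, 2017.

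[10] I. Dinur and D. Steurer. Direct product testing. In *CCC*, 2014.

[11] D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. *Random Structures & Algorithms*, 1998.

[12] R. Gomes, P. Welinder, A. Krause, and P. Perona. Crowdclustering. In *NIPS*, 2011.

[13] R. Impagliazzo, V. Kabanets, and A. Wigderson. New direct-product testers and 2-query PCPs. *SIAM J. Comput.*, 2012.

[14] K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Ann. Statist.*, 1983.

[15] T. Kaufman and H. T. Pham. Exact agreement expansion up to the top via non-polarity. arXiv:2611.03261, 2026.

[16] A. Mazumdar and B. Saha. Clustering with noisy queries. In *NIPS*, 2017.

[17] J. Yi, R. Jin, A. K. Jain, S. Jain, and T. Yang. Semi-crowdsourced clustering: generalizing crowd labeling by robust distance metric learning. In *NIPS*, 2012.

## Appendix

### A Tools

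**Avoidance.** A uniformly random subset of $[n]$ of a given size at most $n/2$ avoids any fixed $j\le n/4$ elements with probability at least
$$\prod_{i<j}\frac{n/2-i}{n-i}\ge3^{-j}.\tag{1}$$

**Negative association.** The membership indicators of a uniformly random subset of fixed size are negatively associated, as are multinomial occupancy numbers. So are increasing functions of disjoint subfamilies of either. Chernoff bounds hold for sums of such indicators [11, 14].

**Talagrand's inequality** [2, Section 7.7]. Let $X$ be a nonnegative integer function of independent variables. Suppose that changing one variable changes $X$ by at most one, and that $X\ge b$ can always be certified by at most $3b$ variables. Then, for integers $b\ge2a$,
$$\Pr[X\le a]\,\Pr[X\ge b]\le e^{-b/48}.\tag{2}$$

**Lemma 1.** *Let $(a,a')$ be a random pair of $d$-arrays on $n$ positions whose joint law is invariant under permutations. Let $V$ be a set of $v\ge2d$ positions. For every $s>0$,*
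$$\Pr\big[\operatorname{dist}(a|_V,a'|_V)\le s,\ \operatorname{dist}(a,a')\ge8d(2n/v)^ds\big]\le e^{-s}.$$

*Proof.* By invariance we may take $V$ uniformly random and condition on $(a,a')$. A maximal family of disjoint $d$-sets on which the arrays differ has at least $\operatorname{dist}(a,a')/d$ members. Each lies in $V$ with probability at least $(v/2n)^d$. The number lying in $V$ is at most $\operatorname{dist}(a|_V,a'|_V)$, and its mean is at least $8s$. The Chernoff bound completes the proof. ∎

### B The Anchoring Step

The next proposition does not require independent objects, and its loss is linear in $\lambda$ even as $\lambda\to0$. The induction uses both features. A 0-array is a single symbol, which every restriction retains.

**Proposition 1.** *For every $d\ge0$ there are an integer $K_d\ge1$ and constants $C_d\ge1$, $c_d>0$ with the following property.*

*Let $(\xi,y,A)$ take finitely many values, where $y=(y_i)_{i\in V}$ and $A$ is a $d$-array on $V$. Assume that their law is invariant when $y$ and $A$ are permuted together and $\xi$ is left unchanged. Let $T\subset V$ have size $s\le|V|/2$, a positive multiple of $K_d$. Suppose $A|_T$ can be guessed from $(\xi,y_T)$ with probability at least $e^{-\lambda}$, where $0\le\lambda\le c_ds$.*

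*Then there are disjoint $S,B\subset V$ with $|B|=s/K_d$, and a table $G$ depending only on $(\xi,y_S)$, such that*
$$\Pr\big[A|_B=G[y_B]\big]\ge e^{-C_d\lambda}.$$

*Proof.* For $d=0$, take $S=T$ and $K_0=C_0=c_0=1$. For $d\ge1$, write $K=K_{d-1}$ and $C=C_{d-1}$. Set $K_d=16K^2$ and $C_d=56C^2$, and take $c_d$ sufficiently small. Let $P$ denote the given law.

*First use of the induction hypothesis.* Split $T$ into halves $T_1,T_2$. Define a $(d-1)$-array $A^*$ on $V\setminus T_1$ by letting $A^*_e$ be the entire restriction of $A$ to $T_1\cup e$, with the positions of $e$ named by their order in $e$. Then $A^*|_{T_2}$ can be guessed from $(\xi,y_{T_1})$ and $y_{T_2}$ with probability at least $e^{-\lambda}$.

By induction there are disjoint $S_1,B_1\subset V\setminus T_1$, with $|B_1|=s/(2K)$, and a table $G^*$ depending on $(\xi,y_{T_1},y_{S_1})$, such that the event
$$\mathcal E=\{A^*|_{B_1}=G^*[y_{B_1}]\}$$
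has probability at least $e^{-C\lambda}$. Let $Q=P(\cdot\mid\mathcal E)$. This law is invariant under permutations of $B_1$, and $\mathrm{KL}(Q\|P)\le C\lambda$.

*Few positions carry any disagreement.* Put $w=s/(8K)$ and choose $W\subset B_1$ with $|W|=w+1$. Note that $d-1\le|W|\le|T_1|$. Let
$$\omega=(\xi,y_{T_1},y_{S_1},y_W).$$
Let $P_2$ be the law of two samples from $P$ that share $\omega$ and are independent given $\omega$. Define $Q_2$ from $Q$ in the same way. By the chain rule,
$$\mathrm{KL}(Q_2\|P_2)\le2\,\mathrm{KL}(Q\|P)\le2C\lambda .$$

Let $Z$ be the union of all tuples in $T_1\cup W$ on which the two arrays differ. Under $Q_2$, both samples satisfy $\mathcal E$ with the same $G^*$ and the same $y_W$. A tuple that meets $T_1$ has at most $d-1$ positions in $W$, so the arrays agree on it. Hence $Z\subset W$ almost surely under $Q_2$.

Under $P_2$, the law of $Z$ is invariant under permutations of $T_1\cup W$. Given its size, $Z$ therefore lies in $W$ with probability at most $2^{-|Z|}$, and so
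$$\mathbb E_{P_2}\big[2^{|Z|}\mathbf 1\{Z\subset W\}\big]\le1 .$$
Apply the inequality $\mathbb E_{Q_2}\ln f\le\mathrm{KL}(Q_2\|P_2)+\ln\mathbb E_{P_2}f$ to this integrand. It gives $\mathbb E_{Q_2}|Z|\le2C\lambda/\ln2\le3C\lambda$. By symmetry, each $i\in W$ satisfies
$$Q_2(i\in Z)\le\eta:=3C\lambda/w .$$
Since $\eta\le24CKc_d$, we may assume $8C\eta\le1/2$ and $2\eta\le c_{d-1}$.

*Second use of the induction hypothesis.* Fix $i\in W$ and work under $Q$. Consider the $(d-1)$-array $e\mapsto A_{(i,e)}$ on $B_1\setminus\{i\}$, with side information $(\xi,y_{T_1},y_{S_1},y_i)$. The second sample of $Q_2$ is a guess that uses only $\omega$. It predicts this array on $W\setminus\{i\}$ with probability at least $1-\eta\ge e^{-2\eta}$. Also $|B_1|-1\ge2w$, and $w$ is a multiple of $K$.

By induction there are disjoint $S_2,B_2\subset B_1\setminus\{i\}$ with $|B_2|=w/K$, and a rule that is correct on all of $B_2$ except with probability $2C\eta$. The rule predicts $A_{(i,e)}$ from $(\xi,y_{T_1},y_{S_1},y_{S_2})$ and $(y_i,y_e)$. Regard it as a $d$-ary table $G$ depending on $(\xi,y_S)$, where $S=T_1\cup S_1\cup S_2$.

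Call $j\in B_2$ *faulty* if $G$ errs on some tuple in $B_2$ that starts with $j$. Exchanging $i$ and $j$ shows that this has $Q$-probability at most $2C\eta$. The number $X$ of faulty positions thus satisfies
$$\mathbb E_QX\le2C\eta|B_2|\le6C^2\lambda,\qquad Q(X\le|B_2|/4)\ge1-8C\eta\ge e^{-48C^2\lambda}.$$

Let $B$ be a random half of $B_2$, so that $|B|=s/K_d$. Conditioning on $X\le|B_2|/4$ does not increase the mean of $X$. By (1) and Jensen's inequality, $B$ contains no faulty position with $Q$-probability at least $e^{-48C^2\lambda}3^{-6C^2\lambda}$. In that case $A|_B=G[y_B]$. Fix the best $B$ and multiply by $P(\mathcal E)\ge e^{-C\lambda}$. The result is at least $e^{-56C^2\lambda}$. ∎

### C Proof of Theorem 1

We may assume $L\le ct$ for a small $c=c(d)$, since otherwise the claimed error exceeds $k$. As $L\ge\ln2$, this also makes $t$ larger than any required constant.

For $b\in\mathcal D^t$ and an array $a$ on its positions, let $g(b,a)$ be the probability that a fresh HIT containing $b$ is answered within distance $u$ of $a$ on $b$. For a HIT $y$ with answer $A$, write $g_T=g(y_T,A|_T)$. The chain audit passes with probability $\mathbb E[g_Tg_{T'}]$. Put $\theta=\zeta/8$, and call an annotated block $(b,a)$ *popular* if $g(b,a)\ge\theta$.

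**Lemma 2.** *There is $m_1=O(L)$ with the following property. Let $\mathcal U$ be any set of annotated blocks that is closed under permuting positions and satisfies*
$$\Pr\big[g_T\ge\theta,\ (y_{T'},A|_{T'})\in\mathcal U\big]\ge\theta.\tag{3}$$
*Then there is a table $G$ such that, for an $e^{-O(L)}$ fraction of all $b\in\mathcal D^t$, some $(b,a)\in\mathcal U$ has $\operatorname{dist}(a,G[b])\le m_1$.*

*Proof.* We first find a smaller block that can be guessed exactly. For a $t$-set $T\subset[2t]$, let $T'=[2t]\setminus T$, and let $\mathcal E(T)$ be the event in (3). For independent uniform $T$ and $\tilde T$, Cauchy–Schwarz gives $\Pr[\mathcal E(T)\cap\mathcal E(\tilde T)]\ge\theta^2$. The size of $I=T\cap\tilde T$ lies in $[t/4,3t/4]$ except with probability $2e^{-t/8}\le\theta^2/2$. Fix $T,\tilde T$ that meet this size condition and have joint probability at least $\theta^2/2$. Let $F$ be the event $(y_{T'},A|_{T'})\in\mathcal U$.

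Draw fresh HITs containing $y_T$ and $y_{\tilde T}$, and let $a,\tilde a$ be their answers on these blocks. Given $\mathcal E(T)\cap\mathcal E(\tilde T)$, both are within $u$ of $A$ with probability at least $\theta^2$. Let $s$ be the largest multiple of $K_d$ not exceeding $t/8$. By (1), some $s$-set $R\subset I$ satisfies
$$\Pr\big[F,\ a|_R=\tilde a|_R=A|_R\big]\ge\beta:=\theta^43^{-2u}/2 .$$

Given $y_I$, the arrays $a|_R$ and $\tilde a|_R$ are independent, and both have the law $\pi$ of $A|_R$ given $y_I$. They coincide at a value of $\pi$-mass below $\beta/2$ with probability at most $\beta/2$. So, with probability at least $\beta/2$, the event $F$ holds and $\pi(A|_R)\ge\beta/2$. Guessing from $\pi$ and fixing the randomness of the guess gives a function $f$ with
$$\Pr\big[F,\ A|_R=f(y_I)\big]\ge\beta^2/4=e^{-O(L)} .$$

Apply Proposition 1 to the law conditioned on $F$, with positions $R\cup(T\setminus I)$, guessed set $R$, and $\xi=y_{I\setminus R}$. The invariance hypothesis holds because $F$ involves only $T'$. We obtain $B\subset T$ with $|B|=\Omega(t)$, and a table $G$ depending only on $y_{T\setminus B}$, such that
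$$\Pr\big[F,\ A|_B=G[y_B]\big]\ge e^{-C'L}$$
for a constant $C'$.

Under the unconditioned law, the pair $(A,G[y])$ restricted to $B\cup T'$ is invariant under permutations. By Lemma 1, for a suitable $m_1=O(L)$, the probability that it is equal on $B$ but farther apart than $m_1$ on $T'$ is at most $e^{-C'L}/2$. Hence
$$\Pr\big[F,\ \operatorname{dist}(A|_{T'},G[y_{T'}])\le m_1\big]\ge e^{-C'L}/2 .$$
Since $y_{T\setminus B}$ is independent of $y_{T'}$, fixing its best value proves the lemma. ∎

**Building the list.** Start with an empty list of tables. Let $\mathcal U$ be the set of popular blocks at distance more than $m_1+2u$ from every listed table. While (3) holds, add the table $G$ given by Lemma 2.

For each $(b,a)$ supplied by the lemma, the answers within $u$ of $a$ have conditional probability at least $\theta$. They are within $m_1+u$ of $G[b]$, and farther than $m_1+u$ from all earlier tables. Thus each addition raises by $\theta e^{-O(L)}$ the probability that a random annotated block is within $m_1+u$ of the list. The process stops with $e^{O(L)}$ tables.

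**Selecting one table.** Run the chain audit on $x,y,z$, with answers $A^x,A^y,A^z$. Choose $m_2=O(L)$ and then $m_3=O((k/t)^dL)$ with sufficiently large constants. Each of the following four events has probability at most $\theta$.

1. The audit passes, and one of the two blocks of $y$ is unpopular.
2. Both blocks are popular, and the block $T'$ belongs to the final $\mathcal U$.
3. Some listed table is within $m_1+4u$ of $A^y$ on $T'$, but farther than $m_2$ on $T$.
4. Some listed table is within $m_2+u$ of $A^x$ on the shared block, but farther than $m_3$ on all of $x$.

The first bound holds because then $g_Tg_{T'}<\theta$. The second is the stopping condition. The last two follow from Lemma 1 and a union bound over the list.

With probability at least $\zeta/2$, the audit passes and none of these events occurs. Then some listed table is within $m_1+3u$ of $A^z$ on its shared block. Let $G$ be the first such table, a function of $(z,A^z)$ alone. It is within $m_1+4u$ of $A^y$ on $T'$, and hence within $m_2$ on $T$. So it is within $m_2+u$ of $A^x$ on the shared block, and hence within $m_3$ on all of $x$.

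Finally, $(x,A^x)$ is independent of $(z,A^z)$. Fixing the best value of the latter proves Theorem 1. ∎

### D Proof of Theorem 2

Assume $k\ge3$, since otherwise the claim is trivial. Let $G$ be the binary table from Theorem 1. Replacing $G(o,o')$ by $\min\{G(o,o'),G(o',o)\}$ makes it symmetric without increasing its distance from any partition. Call a triple of objects *bad* if $G=1$ on exactly two of its three pairs.

For a random HIT, let $X_1$ be the largest number of disjoint triples of positions that are bad. Let $X_2$ be the independence number of the graph $G[x]$. With probability at least $\zeta/2$, we have $X_1=O(m)$ and $X_2\le r+O(m)$. Since $\ln(2/\zeta)\le m$, integrating (2) gives
$$\mathbb EX_1=O(m),\qquad\mathbb EX_2=O(r'),\qquad\text{where }r'=r+m .$$

**Covering the bad triples.** Let $\mu$ be the uniform measure on tuples of objects. Among symmetric functions $w:\mathcal D^3\to[0,1]$ supported on bad triples, maximize $\mathbb Ew$ subject to
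$$\mathbb E_{o_2,o_3}w(o_1,o_2,o_3)\le k^{-2}\ \ \text{for all }o_1,\qquad\mathbb E_{o_3}w(o_1,o_2,o_3)\le k^{-1}\ \ \text{for all }o_1,o_2 .$$
Let $F_1$ and $F_2$ be the objects and pairs whose constraints are tight, and let $F_3=\{w=1\}$. By maximality, every bad triple contains a member of some $F_j$. Moreover $k^j\mu(F_j)\le k^3\mathbb Ew$ for $j=1,2,3$.

Given a random HIT, mark each triple of positions independently with probability $w/10$. Conditionally on a marked triple and its objects, the expected number of other marked triples meeting it is at most $3/10+3/20<1/2$. The marked triples that meet no other are disjoint and bad, so $\mathbb EX_1\ge\binom k3\mathbb Ew/20$. Therefore
$$\mu(F_j)=O(m/k^j),\qquad j=1,2,3.\tag{4}$$

**Pivoting.** Put $\ell=\lceil k\sqrt{r'/m}\rceil$, $n=k+\ell$ and $R_0=\mathcal D\setminus F_1$. Draw independent uniform objects $p_1,\dots,p_n$. If $p_j\in R_{j-1}$, make $\{o\in R_{j-1}:G(p_j,o)=1\}$ a cluster and remove it to obtain $R_j$. Otherwise put $R_j=R_{j-1}$. The objects of $F_1\cup R_n$ become singletons. This defines $\Pi$.

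The pivots with $p_j\in R_{j-1}$ are pairwise nonadjacent. Counting them among the first $k$ draws gives $k\,\mathbb E\mu(R_k)\le\mathbb EX_2$. Let
$$e(R)=\Pr[o,o'\in R,\ G(o,o')=1]$$
for independent uniform $o,o'$. Step $j$ removes expected mass $\mathbb Ee(R_{j-1})\ge\mathbb Ee(R_n)$. Summing over the last $\ell$ steps gives
$$\mathbb Ee(R_n)=O\big(r'/(k\ell)\big).\tag{5}$$

From a fresh HIT, delete each position $i$ with $x_i\in F_1$, or with $(p_j,x_i)\in F_2$ for some $j$. Also delete one position from each pair $i,i'$ that meets any of these conditions:

- $x_i=x_{i'}$;
- $(x_i,x_{i'})\in F_2$;
- $(p_j,x_i,x_{i'})\in F_3$ for some $j$;
- both objects lie in $R_n$ and $G(x_i,x_{i'})=1$.

On the remaining pairs, $G$ and $\Pi$ coincide. This is clear if both objects lie in $R_n$. Otherwise, let $p_j$ be the first pivot that removes one of them. A mismatch would make $(p_j,x_i,x_{i'})$ bad. Since $p_j\notin F_1$, one of the two positions would have been deleted.

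By (4), (5) and $N\ge k^2$, the expected number of deletions is
$$O\big(1+m+mn/k+kr'/\ell\big)=O\big(m+\sqrt{rm}\big).$$
Fix pivots that attain this bound.

Let $X_3$ be the largest number of disjoint pairs on which $G[x]$ and $\Pi[x]$ differ, so that $X_3\le\operatorname{dist}(G[x],\Pi[x])\le2X_3$. By Markov's inequality and (2), $X_3=O(m+\sqrt{rm})$ except with probability $\zeta/4$. Theorem 1 and the triangle inequality finish the proof. ∎

### E Proof of Theorem 3

Let $n=\min\{\lfloor k/t\rfloor,\lceil2/\gamma\rceil\}\ge2$. Then $1/(2n-1)\le J+\gamma/2$ and $n-1\le2/\gamma$.

Choose $n$ disjoint blocks in a HIT, with objects $b_1,\dots,b_n$ and popularities $g_1,\dots,g_n$ as in Appendix C. Say that the block with the largest $g_i$ *leads*, breaking ties uniformly at random. Let $p(b)$ be the probability that block 1 leads given $b_1=b$, and let $p^*$ be the quantile function of $p(b_1)$. The blocks are independent and exactly one leads, so
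$$n\,\mathbb Ep^2=\mathbb E\sum_ip(b_i)\mathbf 1\{i\text{ leads}\}\le\mathbb E\max_ip(b_i)=\int_0^1p^*(v)\,nv^{n-1}dv\le\frac{n\sqrt{\mathbb Ep^2}}{\sqrt{2n-1}} .$$
Thus $\mathbb Ep^2\le1/(2n-1)$.

In the pair audit, treat the shared block as block 1 of both HITs. It leads in both with probability $\mathbb Ep^2$. The probability that the audit passes while it does not lead in a specified HIT is
$$\alpha=\mathbb E[g_1\mathbf 1\{1\text{ does not lead}\}].$$
Hence $J+\gamma\le J+\gamma/2+2\alpha$, which gives $\alpha\ge\gamma/4$.

If block 1 does not lead, some other $g_i$ is at least $g_1$. By Jensen's inequality,
$$\gamma^2/16\le\mathbb E\big[g_1^2\mathbf 1\{1\text{ does not lead}\}\big]\le(n-1)\,\mathbb E[g_1g_2].$$
The chain audit therefore passes with probability $\mathbb E[g_1g_2]\ge\gamma^3/32$. ∎

### F Proof of Theorem 4

**(a)** With probability at least $t/(2k-t)$, the least of the $2k-t$ objects is shared. The two workers then agree exactly.

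Fix $G$, a position $i$, and the other $k-1$ objects. Consider the two-colorings of those positions whose partitions are within $k/10$ of $G$. They are within Hamming distance $k/5$ of one another up to complementation, so there are at most $2\cdot2^{0.73k}$ of them.

Except with probability $2^{-k}$, the $k-1$ objects are linearly independent. In that case the coloring induced by a uniform $x_i$ is uniform. A union bound over the position of the least object gives
$$\Pr[\operatorname{dist}(A,G[x])\le k/10]\le k\big(4\cdot2^{-0.27k}+2^{-k}\big)\le5k2^{-k/4}.$$

**A criterion for (b) and (c).** Consider *bad events* determined by independent variables, with total probability $\Lambda\le L/200$. Suppose that, for each of them, the events sharing a variable with it (itself included) have total probability at most $1/4$. We claim that at most $u$ bad events occur with probability at least $3\zeta/2$.

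If $u+1\ge\ln(2/\zeta)$, then $\Lambda\le(u+1)/100$, and Markov's inequality gives probability at least $0.99$. Otherwise $\Lambda\le\ln(2/\zeta)/100$. Apply the Lovász local lemma [2, Section 5.1] with weights equal to twice the probabilities $p_j$ of the events. It shows that none occurs with probability at least
$$\prod_j(1-2p_j)\ge e^{-4\Lambda}\ge(\zeta/2)^{1/25}\ge3\zeta/2 .$$

**(b)** A bad event is the marking of a $d$-set inside a shared block. These events are independent, and $\Lambda=4\binom tdp\le L/200$. The audit passes if at most $u$ of them occur.

Now fix $x$ and $G$. Two independent answers differ on each $d$-set independently with probability at least $p$. We may assume that $k$ is large, by adjusting $C$.

Split the positions into halves. For each position of the first half in turn, expose the $d$-sets formed by it and $d-1$ unused positions of the second half. Select one on which the answers differ, if there is any. Until $k/(8d)$ sets are selected, each turn succeeds with conditional probability $\Omega(h/k)$.

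By the Chernoff bound, the two answers are at distance $\Omega(h)$ except with probability $e^{-\Omega(h)}$. If both were within $ch$ of $G[x]$, they would be within $2ch$ of each other. For small $c$ it follows that $\Pr[\operatorname{dist}(A,G[x])\le ch]^2\le e^{-\Omega(h)}$.

**(c)** Here $h\le r$, $8\le D\le9r/h$ and $q/D^2\ge h/144$. A HIT has at most $r/8$ live positions in expectation, so it overflows with probability at most $(e/8)^r\le e^{-r}$. Since $r\ge4\ln(2/\zeta)$, some HIT of the chain overflows with probability at most $\zeta/2$.

Without overflow, two answers can differ on their shared block only within a live cell that contains exactly two shared positions and a further position from one of the two HITs. One deletion repairs such a cell. Let the bad events be that two positions of a shared block and one other position of the corresponding two HITs lie in a common live cell. Each has probability $q/(kD)^3$, so
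$$\Lambda\le\frac{2t^2kq}{(kD)^3}\le\frac L{256}.$$
Each position belongs to bad events of total probability at most $1/(4D^2)$. The criterion applies, and the audit passes with probability at least $3\zeta/2-\zeta/2=\zeta$.

Now fix $\Pi$. Three independent objects from a cell have three different shades with probability $2/9$. The rule "together unless the shades are 1 and 3" is intransitive on such a triple. Hence $\Pi$ violates the rule on a random pair from the cell with probability at least $2/27$.

Let $Z_j$ count the live cells that contain at least $j$ positions of the HIT. Then
$$\mathbb EZ_2\ge0.3\,q/D^2,\qquad\mathbb EZ_3\le q/(48D^2).$$
By negative association, at least $q/(10D^2)$ live cells contain exactly two positions, except with probability $2e^{-\Omega(h)}$.

Given the cell of every position, $\Pi$ violates the rule in each of these cells independently with probability at least $2/27$. The violating pairs are disjoint. Unless the HIT overflows, each of them forces a deletion. A final Chernoff bound gives $\operatorname{dist}(A,\Pi[x])=\Omega(h)$ except with probability $O(e^{-\Omega(h)})$. ∎
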